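# Identifiability of the Data from the Speciation Diagram in Diffusion Models on Compact Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion model on a compact Riemannian manifold, the zeros of the score trace a diagram in space-time whose bifurcations include the speciation events. Existing theory derives this diagram from the data. We ask whether the diagram determines the data. For a residual set of smooth metrics on any closed connected manifold of dimension at least two, we prove that it does. If two scores have infinitely many common zeros at times bounded away from zero, then the data distributions agree up to the addition or removal of uniform noise. In particular, an arbitrarily short piece of one branch determines an entire finite dataset. For the same metrics, every non-uniform distribution has only finitely many bifurcations after any positive time. Neither statement requires genericity, smoothness or a mixture structure of the data. On round spheres of dimension at least three, in contrast, almost every polynomial density shares its whole diagram with an infinite-dimensional family.

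## 1. Introduction

Diffusion models generate samples by reversing a noising process under the guidance of the score, the logarithmic gradient of the noised density [1, 2]. During generation the trajectories commit to data classes, a phenomenon called *speciation* [3, 4]. Marta and Causin [5] describe speciation on a compact manifold through the set $\Xi$ of zeros of the score. For mixtures of sufficiently many heat kernels with generic parameters, they show that the bifurcations of $\Xi$ are isolated folds. Later Euclidean studies [6, 7] also proceed from the data to the diagram.

How much of the data survives in $\Xi$? At first sight, very little. A density is a function of $n$ variables, while $\Xi$ typically consists of a few curves. These record neither the values of the density nor the size of the score.

The closest inverse results come from scale-space theory. The fingerprint theorem of Yuille and Poggio [8] and the work of Allen and Kon on Marr's conjecture [9] recover Euclidean signals from zero crossings, which are hypersurfaces in space-time. Johansen et al. [10] represent one-dimensional signals by bifurcation points. In a discrete setting, Pineda Montoya et al. [11] ask when persistence data, which record critical values, determine a diffusing signal. We know of no uniqueness theorem based on the positions of critical points in dimension $n\ge2$.

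**Original contributions**

- **An identity theorem for the zeros of the score.** For a generic smooth metric, any infinite subset of $\Xi$ bounded away from $t=0$ determines the data, up to uniform noise (Theorem 1).

- **Finiteness of speciation for all data.** For the same metrics, every datum has finitely many equilibria at each positive time, and finitely many bifurcations after that time (Theorem 2). The discreteness result of [5] concerns generic finite mixtures, and Damon's classification [12] concerns generic solutions.

- **Uniform bounds and stability.** On compact families of data and compact time intervals, the number of bifurcations is uniformly bounded, and finitely many equilibria determine the data to any prescribed accuracy (Corollary 1).

- **Failure on round spheres.** On $\mathbb S^n$, $n\ge3$, even the full diagram, labelled by stability type, fails to determine almost every polynomial density (Proposition 6).

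Uhlenbeck [13] proved that the eigenfunctions of a generic metric are Morse. Agrachev, Da Ponte, Lerario and Testa [14] extended this to every scale-invariant generic property of functions. These theorems concern countably many functions, one at a time. Here one metric must serve an infinite-dimensional space of solutions, which realizes every finite spatial jet. We achieve this by exploiting the non-analyticity of generic smooth metrics, in the spirit of Morgenstern [15], together with Tougeron's implicit function argument for formal series [16].

The paper is organized as follows. Section 2 fixes the setting. Section 3 states the main theorems and derives them from four propositions. Section 4 treats stability and Section 5 the sphere. The four propositions are proved in the appendices.

## 2. Noising process and speciation diagram

**Preliminaries.** Let $M$ be a closed connected smooth manifold of dimension $n\ge2$. The smooth metrics on $M$, with the $C^\infty$ topology, form a Baire space. Given a metric, let $\pi$ be the uniform probability measure, and let $\phi_k$ be an orthonormal eigenbasis, with $-\Delta\phi_k=\lambda_k\phi_k$ and $0=\lambda_0<\lambda_1\le\cdots$.

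A *solution* is a smooth real solution of $\partial_tu=\frac12\Delta u$ on $M\times(0,\infty)$. It is analytic in $t$ and has the expansion
$$u=\sum_{k\ge0}c_ke^{-\lambda_kt/2}\phi_k. \tag{2.1}$$
Two solutions $u,v$ are *independent* if $1,u,v$ are linearly independent.

**The diagram.** A *datum* is any Borel probability measure $\mu\ne\pi$. Its noised density $p_t=e^{t\Delta/2}\mu$ is a positive nonconstant solution, with score $S_t=\nabla\log p_t$. Its *speciation diagram* is
$$\Xi(\mu)=\{(x,t)\in M\times(0,\infty):S_t(x)=0\}.$$
The points of $\Xi(\mu)$ are *equilibria*. Those at which $\operatorname{Hess}p_t$ is degenerate are *bifurcation points*. They include all speciation events in the sense of [5].

**Equivalent data.** We write $\mu\sim\nu$ if $\nu-\pi=a(\mu-\pi)$ for some $a\neq0$. Equivalent data have the same diagram, and inequivalent data give independent solutions. Two equivalent data are equal if both are singular with respect to $\pi$, or if both vanish on the same nonempty open set. In particular, distinct empirical measures are inequivalent.

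## 3. General theory of identifiability

### 3.1 An illustrative example: stationary branches

On the round sphere, every datum invariant under rotations about an axis has equilibria at both poles at all times. The von Mises–Fisher densities with a given center, for instance, share these two branches whatever their concentration. The reason is that all zonal harmonics are critical at the poles.

Such coincidences disappear for generic metrics. The properties before the semicolon below are due to Uhlenbeck [13]; see [14, Theorem B] for the smooth category.

**Proposition 1** (Appendix A.3). *For a residual set of metrics, the spectrum is simple and each $\phi_k$, $k\ge1$, is Morse and nonzero at its critical points; moreover, no two of these eigenfunctions share a critical point.*

This will handle stationary branches and the limit $t\to\infty$. The main difficulty is at finite times, where infinitely many modes contribute to a moving branch.

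### 3.2 Main results

There is a residual set $\mathcal R$ of smooth metrics on $M$ for which both of the following theorems hold.

**Theorem 1** (Identity theorem). *Let $g\in\mathcal R$, let $\mu,\nu$ be any data, and let $t_1>0$. If $\Xi(\mu)\cap\Xi(\nu)$ contains infinitely many points with $t\ge t_1$, then $\mu\sim\nu$.*

**Theorem 2** (Finiteness of speciation). *Let $g\in\mathcal R$ and let $\mu$ be any datum. For every $t>0$, the density $p_t$ has finitely many critical points, all of finite Milnor number. For every $t_1>0$, there are finitely many bifurcation points with $t\ge t_1$.*

Thus the germ of the diagram at a single fold determines the datum up to equivalence. So does any short piece of a geometrical mode of [5], although such a mode represents no data class.

**Remark 1** (Sharpness).

(i) A finite set of equilibria imposes finitely many linear conditions on (2.1), so it is shared by infinitely many inequivalent data.

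(ii) Finite sums of eigenfunctions are dense in $C^\infty(M)$, so they realize every finite jet. Hence every metric admits data with critical points of any corank and of arbitrarily large Milnor number.

(iii) Theorem 2 fails for $t_1=0$. Each isolated atom produces a local maximum at small times, so infinitely many isolated atoms force infinitely many bifurcations.

(iv) Theorem 2 needs a hypothesis on the metric. Some smooth metrics on the torus have eigenfunctions with infinitely many isolated critical points [17].

### 3.3 Formal arcs and oscillations of the metric

Fix a finite atlas, and a compact subset of each chart such that these subsets cover $M$. All local computations are based at a point of one of these subsets. Write $z=(x,t)$, $Du=(\partial_{x^1}u,\dots,\partial_{x^n}u)$ and $H_u=D^2u$.

An *arc* at $z_0=(x_0,t_0)$ is a nonconstant formal series
$$\gamma(s)=(x(s),t(s))\in\mathbb C[[s]]^{n+1},\qquad\gamma(0)=z_0.$$
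It is *vertical* if $x(s)\equiv x_0$. For smooth $f$, we define $f(\gamma)\in\mathbb C[[s]]$ by substituting $\gamma$ into the Taylor series of $f$ at $z_0$. Linear algebra along $\gamma$ takes place over the field $\mathbb K=\mathbb C((s))$.

Let $U=(u,v)$ be a pair of functions. A *differential polynomial* $G$ is a complex polynomial in $s$, $z$ and finitely many partial derivatives of $U$, of order $\ge0$. We write $G[U]$ for its value and $G'[U]$ for its linearization in $U$. An arc is *regular for $U$* if there are differential polynomials $G=(G_0,\dots,G_n)$ with
$$G[U](\gamma)=0,\qquad \det\partial_zG[U](\gamma)\ne0\ \text{ in }\mathbb K. \tag{3.1}$$

**Proposition 2** (Appendix B.1). *Let $F$ be a finite list of differential polynomials not involving $s$. If the Taylor series of $F[U]$ at $z_0$ generate an ideal of infinite codimension in $\mathbb C[[z-z_0]]$, then $F[U]$ vanishes along a regular arc.*

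We next describe how a solution responds to a rapid oscillation of the metric. The derivative of the Laplacian along $e^{2\varepsilon\sigma}g$ is
$$\dot\Delta_\sigma=-2\sigma\Delta+(n-2)\nabla\sigma,$$
where vector fields act as derivations. Take $\sigma=\chi e^{\kappa\psi}$, where $\psi=\omega\cdot x$ with $\omega\in\mathbb R^n\setminus\{0\}$, and $\chi$ is a cutoff supported in the chart and equal to $1$ near its compact subset. Put
$$X=\nabla\psi,\qquad\rho=|X|^2,\qquad T=2X+\Delta\psi.$$
Define spatial differential operators by
$$\begin{aligned}\rho Q_1&=-(n-2)\chi X,\\ \rho Q_2&=2\chi\Delta-(n-2)\nabla\chi-TQ_1,\\ \rho Q_k&=-TQ_{k-1}-[\Delta,Q_{k-2}]\qquad(k\ge3).\end{aligned} \tag{3.2}$$
Since $e^{-\kappa\psi}\Delta e^{\kappa\psi}=\kappa^2\rho+\kappa T+\Delta$, the formal series $Q=\sum_{k\ge1}\kappa^{-k}Q_k$ satisfies
$$[\Delta,e^{\kappa\psi}Q]=-\dot\Delta_\sigma. \tag{3.3}$$
Thus $e^{\kappa\psi}Qu$ is the formal first variation of a solution $u$. That of $Du$ is $e^{\kappa\psi}Ru$, where
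$$Ru=\kappa\,\omega\,Qu+DQu.$$

The next proposition is the core of the paper. It says that a generic metric allows only those coincidences along arcs that an oscillation of the metric cannot disturb.

**Proposition 3** (Appendix B.3). *For a residual set of metrics the following holds. Let $U$ be any pair of solutions, $\gamma$ a non-vertical arc regular for $U$, and $\Lambda$ a differential polynomial with*
$$\Lambda[U](\gamma)=0,\qquad\partial_z\Lambda[U](\gamma)=0.$$
*Then, for every $\omega\neq0$, the formal series*
$$\Omega=\Big(e^{-\kappa\psi}\Lambda'[U]\big(e^{\kappa\psi}QU\big)\Big)(\gamma) \tag{3.4}$$
*vanishes.*

The coincidences relevant to the theorems can always be disturbed. Below, $\not\equiv0$ means nonzero as a function of $\omega$. All coefficients are rational in $\omega$.

**Proposition 4** (Appendix A.2). *For any metric, let $u$ be a nonconstant solution with $Du(\gamma)=0$, where $\gamma$ is an arc or a constant. The following hold along $\gamma$.*

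*(a) $Qu\not\equiv0$.*

*(b) With $q_u=2\rho^{-2}\big(\rho\,\Delta u+(n-2)H_u(X,X)\big)$,*
$$Qu=O(\kappa^{-2}),\qquad Ru=\kappa^{-1}\big(q_u\,\omega-(n-2)\rho^{-1}H_uX\big)+O(\kappa^{-2}).$$
*If $\Delta u\ne0$, then $q_u\not\equiv0$.*

*(c) If $u,v$ are independent, $Dv=0$, $\Delta u\ne0$ and $\det H_u\ne0$, then $Rv-H_vH_u^{-1}Ru\not\equiv0$.*

### 3.4 Proofs of the main results

Let $\mathcal R$ be the intersection of the residual sets of Propositions 1 and 3.

**Proposition 5** (Finite multiplicity). *Let $g\in\mathcal R$ and let $u$ be a nonconstant solution. At every $z_0$, the ideals $(Du,\det H_u)$ and $(Du,t-t_0)$ have finite codimension in $\mathbb C[[z-z_0]]$. So does $(Du,Dv)$, if $u,v$ are independent.*

*Proof.* By Proposition 2, it suffices to exclude regular arcs. Conversely, an ideal of finite codimension contains a power of the maximal ideal, so it vanishes along no arc.

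*Step 0: vertical arcs.* Suppose $Du$ vanishes along a vertical arc. By analyticity in time, $Du(x_0,t)=0$ for all $t$. Since the spectrum is simple, $c_kD\phi_k(x_0)=0$ for every $k$. By Proposition 1,
$$u=c_0+c_ke^{-\lambda_kt/2}\phi_k$$
for a single $k\ge1$ determined by $x_0$. Then $\partial_tu(z_0)\ne0$ and $\det H_u(z_0)\ne0$, and no solution independent of $u$ is critical along this arc. Hence the arcs in Steps 1–3 are non-vertical.

*Step 1: the auxiliary ideal $(Du,\partial_tu)$.* If it vanishes along a regular arc, then $u(\gamma)$ is a constant $c$. Proposition 3 with $\Lambda=u-c$ gives $Qu(\gamma)\equiv0$, contradicting Proposition 4(a). So this ideal has finite codimension. Consequently $\Delta u=2\partial_tu\ne0$ along every arc on which $Du=0$.

*Step 2: the ideal $(Du,\det H_u)$.* Suppose it vanishes along a regular arc. Cramer's rule provides a vector $a$, polynomial in $H_u$, with $a\ne0$ and $H_ua=0$ along $\gamma$. Set $b=a\cdot\partial_tDu$. Differentiating $Du(\gamma)=0$ gives
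$$H_ux'+t'\,\partial_tDu=0, \tag{3.5}$$
and hence $t'b=0$.

If $b(\gamma)=0$, take $\Lambda=a\cdot Du$. Otherwise $t'=0$, so $u(\gamma)$ is a constant $c$, and we take
$$\Lambda=\partial_tu\,(a\cdot Du)-b\,(u-c).$$
In both cases $\Lambda$ and its space-time differential vanish along $\gamma$. The series $\Omega$ is $a\cdot Ru$ in the first case and $\partial_tu\,(a\cdot Ru)-b\,Qu$ in the second. By Step 1 and Proposition 4(b), its $\kappa^{-1}$ coefficient is a nonzero multiple of $(a\cdot\omega)q_u\not\equiv0$. This contradicts Proposition 3.

Thus $H_u$ is invertible along every arc on which $Du=0$. By (3.5), $t'\ne0$ on every such arc, which also settles the ideal $(Du,t-t_0)$.

*Step 3: the ideal $(Du,Dv)$.* Suppose it vanishes along a regular arc, and consider the components of
$$\Lambda=(\det H_u)\,Dv-H_v\operatorname{adj}(H_u)\,Du.$$
They vanish along $\gamma$ together with their spatial derivatives. Their time derivatives vanish too, as one sees by differentiating $\Lambda(\gamma)=0$ and using $t'\neq0$. Proposition 3 gives $Rv-H_vH_u^{-1}Ru\equiv0$, contradicting Proposition 4(c). ∎

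*Proof of Theorems 1 and 2.* Suppose the Taylor series of a smooth map $F$ at $z_0$ generate an ideal of finite codimension. The ideal contains all monomials of some degree $k$, so Taylor's theorem gives $|F(z)|\ge c|z-z_0|^k$ near $z_0$. By Proposition 5, the bifurcation points of one datum, and the common equilibria of two inequivalent data, therefore form closed discrete sets. The same holds for the critical points at a fixed time $t_0$, whose Milnor numbers are the codimensions of $(Du,t-t_0)$.

It remains to consider $t\to\infty$. If $k\ge1$ is the first index with $c_k\ne0$, then
$$u=c_0+c_ke^{-\lambda_kt/2}\big(\phi_k+o(1)\big)\quad\text{in }C^2(M).$$
Since $\phi_k$ is Morse, there are no bifurcation points at large times.

If $u,v$ are independent, subtract a multiple of $u$ from $v$ so that their first indices differ. This preserves their common critical points. Common critical points at times tending to infinity would accumulate, in $M$, at a common critical point of two different eigenfunctions. Proposition 1 excludes this. ∎

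## 4. Stability under perturbations of the data

Finite multiplicity also controls nearby data, through the following standard fact.

**Lemma 1.** *Let $F_j\to F$ in $C^\infty$ near $z_0$. If each $F_j$ has $k$ distinct zeros, all tending to $z_0$, then the ideal generated by the Taylor series of $F$ has codimension at least $k$.*

*Proof.* In the space of polynomials of degree less than $k$, those vanishing at the $k$ zeros of $F_j$ form a subspace $V_j$ of codimension $k$. Pass to a subsequence with $V_j\to V$.

The Kergin interpolant of a smooth function at $k$ points has degree less than $k$ and matches its values there. It depends continuously on the function and the points, and it is the Taylor polynomial when the points coincide [18].

For a polynomial $P$ and a component $F^i_j$, the interpolant of $PF_j^i$ lies in $V_j$. Hence the Taylor polynomial of $PF^i$ of degree $k-1$ lies in $V$. The truncation of the ideal is therefore contained in $V$. ∎

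**Corollary 1.** *Let $g\in\mathcal R$, let $I\subset(0,\infty)$ be a compact interval, and let $\mathcal K$ be a weakly compact set of pairwise inequivalent data.*

*(i) The number of bifurcation points with $t\in I$ is bounded uniformly on $\mathcal K$.*

*(ii) For every $\varepsilon>0$ there is $N$ such that any two data in $\mathcal K$ sharing $N$ equilibria with $t\in I$ are at Wasserstein distance less than $\varepsilon$.*

*Proof.* If either claim fails, take a weakly convergent sequence of data, or of $\varepsilon$-separated pairs, for which the number in question tends to infinity. The noised densities converge in $C^\infty$ near $M\times I$. In case (ii) the two limits are distinct, hence inequivalent.

By Proposition 5 and Lemma 1, each point of $M\times I$ has a neighborhood in which this number is eventually bounded. A finite cover gives a contradiction. ∎

For example, $\mathcal K$ may consist of all probability measures on a fixed proper closed subset of $M$. The bounds then hold for datasets of every size in that subset. No separation between the equilibria is required in (ii).

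## 5. An illustrative case: polynomial data on $\mathbb S^n$

On the round sphere, identifiability fails even for data without symmetry. Call a positive polynomial density *nondegenerate* if it is Morse, its spherical harmonic component of degree one is nonzero, and $(x,t)\mapsto\nabla p_t(x)$ is transverse to the zero section for $t>0$. Gradients of linear functions span every tangent space. By parametric transversality, almost every positive polynomial density of any given degree $\ge1$ is therefore nondegenerate.

**Proposition 6.** *Let $n\ge3$ and let $p_0$ be a nondegenerate polynomial density on the round $\mathbb S^n$. There is an infinite-dimensional space $V$ of mean-zero polynomials such that, for each $v\in V$ and all sufficiently small $\varepsilon$,*
$$\Xi(p_0+\varepsilon v)=\Xi(p_0).$$
*The two Hessians have the same kernel and signature at every equilibrium.*

*Proof.* Put $r=e^{-t/2}$. The nonzero eigenvalues are the integers $\ell(\ell+n-1)\ge n$. For a polynomial $f$ of degree at most $L$, the field
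$$A_f(x,r)=r^{-n}\nabla e^{t\Delta/2}f(x)$$
is therefore a polynomial in $(x,r)$ of degree $O(L^2)$.

By nondegeneracy, the zero set $Z$ of $A_{p_0}$ in $\mathbb S^n\times[0,1]$ is a transversally cut out semialgebraic curve, transverse to the boundary. Its Zariski closure has dimension one. Hence the restrictions to $Z$ of polynomials of degree at most $d$ span a space of dimension $O(d)$.

The condition $A_v|_Z=0$ thus imposes $O(L^2)$ linear constraints on the mean-zero polynomials $v$ of degree at most $L$. These form a space of dimension of order $L^n$. Since $n\ge3$, the space $V$ of all mean-zero polynomials with $A_v|_Z=0$ is infinite-dimensional.

Fix $v\in V$. Near each point of $Z$, the $n$ tangential components of $A_{p_0}$ are part of a coordinate system, completed by $r$ at boundary points. By compactness,
$$|A_v|\le C|A_{p_0}|\quad\text{on }\mathbb S^n\times[0,1].$$
For $|\varepsilon|<1/C$ the zero set is therefore unchanged. Differentiating the inequality at an equilibrium gives $|H_v\xi|\le C|H_p\xi|$ for the evolved functions and every tangent vector $\xi$. The kernel of $H_p+\varepsilon H_v$ is then independent of $\varepsilon$, and so is its signature. ∎

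## 6. Conclusion

For a generic smooth metric, the speciation diagram of every datum has finitely many bifurcations away from $t=0$, and every piece of every branch determines the datum up to uniform noise. Round spheres of dimension at least three behave differently, because their integer spectrum makes the diagrams of polynomial data algebraic.

The set $\mathcal R$ is not explicit, and the results concern exact zeros of the exact score. We leave open: i) whether the theorems hold for generic real-analytic metrics; ii) whether generic data on the round $\mathbb S^2$ are identifiable; iii) quantitative bounds in Corollary 1, as would be needed for learned scores.

## Appendix A. The response operators

### A.1 Unique continuation

**Lemma 2.** *If $u$ is a nonconstant solution, some spatial derivative of $\Delta u$, of order $\ge0$, is nonzero along $\gamma$. If $u,v$ are independent, the same holds for $\Delta v-c\,\Delta u$, for every $c\in\mathbb K$.*

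Here and below, $c$ is treated as a constant by all differential operators.

*Proof.* We use the classical harmonic extension argument (cf. [19]). Suppose a solution (2.1) vanishes to infinite order in $x$ at $(x_0,t_0)$. Then
$$\sum_k c_ke^{-\lambda_kt_0/2}\cosh(\sqrt{\lambda_k}\,y)\,\phi_k(x)$$
is harmonic on $M\times\mathbb R$ and vanishes to infinite order at $(x_0,0)$. It is zero by Aronszajn's strong unique continuation theorem [20]. Applying this to the solution $\Delta u$ proves the first claim.

For independent $u,v$, it follows that the sequences $(\partial_x^\alpha\Delta u(z_0))_\alpha$ and $(\partial_x^\alpha\Delta v(z_0))_\alpha$ are linearly independent. Some $2\times2$ minor is nonzero at $z_0$, and hence along $\gamma$. ∎

### A.2 Proof of Proposition 4

By (3.2), $Q_k$ annihilates constants and has order at most $k$. Where $\chi=1$, its principal part for $k\ge2$ is
$$\frac2\rho\Big(-\frac{2X}\rho\Big)^{k-2}\Big(\Delta+\frac{n-2}\rho X^2\Big). \tag{A.1}$$
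For $n=2$, induction also gives $Q_1=0$ and $Q_k=Q'_{k-2}\Delta$, with $Q'_{k-2}$ of order $k-2$.

Let $w$ be $u$ or $v-cu$, with $Dw(\gamma)=0$. We define an integer $d\ge2$, which is finite by Lemma 2.

*If $n\ge3$,* let $d$ be the least positive order of a spatial derivative of $w$ that is nonzero along $\gamma$. Let $P\neq0$ be the corresponding homogeneous Taylor polynomial, with coefficients in $\mathbb K$, written in an orthonormal frame. By (A.1),
$$Q_dw(\gamma)=2(-2)^{d-2}(d-2)!\,\rho^{-d}\Big[|\xi|^2\Delta_\xi P+(n-2)d(d-1)P\Big]_{\xi=X}.$$
The operator $|\xi|^2\Delta_\xi$ acts on $|\xi|^{2j}$ times a harmonic polynomial of degree $\ell$ by the scalar $2j(2j+2\ell+n-2)\ge0$. The operator in brackets is therefore invertible over $\mathbb R$, hence over $\mathbb K$. Since $X$ is an invertible linear function of $\omega$, we obtain $Q_dw(\gamma)\not\equiv0$.

*If $n=2$,* let $d-2$ be the least order of a spatial derivative of $\Delta w$ that is nonzero along $\gamma$, with homogeneous Taylor polynomial $P$. Then
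$$Q_dw(\gamma)=2(-2)^{d-2}(d-2)!\,\rho^{1-d}P(X)\not\equiv0.$$

Taking $w=u$ proves (a).

In both cases, $Q_kw(\gamma)=0$ for $k<d$ and $DQ_kw(\gamma)=0$ for $k<d-1$. If $H_w(\gamma)=0$, then $d\ge3$, and comparison of principal parts gives $XQ_{d-1}w=-\frac12\rho\,Q_dw$ along $\gamma$. Since $X\cdot\omega=\rho$,
$$H_w(\gamma)=0\quad\Longrightarrow\quad X\cdot Rw=\tfrac12\rho\,(Q_dw)\,\kappa^{1-d}+O(\kappa^{-d})\not\equiv0. \tag{A.2}$$

For (b), the condition $Du(\gamma)=0$ gives
$$Q_1u=0,\qquad Q_2u=q_u,\qquad DQ_1u=-(n-2)\rho^{-1}H_uX.$$
The quadratic form $(\Delta u)g+(n-2)H_u$ has trace $(2n-2)\Delta u$. So $q_u\not\equiv0$ when $\Delta u\ne0$.

For (c), suppose the expression vanishes identically. By (b), its $\kappa^{-1}$ coefficient is
$$q_v\,\omega-q_u\,H_vH_u^{-1}\omega.$$
Since $q_u\not\equiv0$, we get $\omega\wedge H_vH_u^{-1}\omega\equiv0$. Thus $H_v=cH_u$ for some $c\in\mathbb K$. The expression then equals $Rw$, where $w=v-cu$ has $H_w=0$. This contradicts (A.2). ∎

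### A.3 Proof of Proposition 1

Fix distinct $k,l\ge1$. By [13, 14], there is an open dense set of metrics for which $\lambda_k,\lambda_l$ are simple and $\phi_k$ is Morse and nonzero at its critical points. Within this set, having no common critical point is an open condition. We show that it is dense.

Let $x_0$ be a common critical point. Along $e^{2\varepsilon\sigma}g$, it continues to a critical point $x_\varepsilon$ of $\phi_k$. The derivative of $D\phi_l(x_\varepsilon)$ at $\varepsilon=0$ is
$$Y(\sigma)=\big(D\dot\phi_l-H_{\phi_l}H_{\phi_k}^{-1}D\dot\phi_k\big)(x_0).$$
Extend $Y$ complex-linearly, take $\sigma=\chi e^{i\tau\psi}$, and put $Q^N=\sum_{j\le N}(i\tau)^{-j}Q_j$. For either eigenpair, (3.3) gives
$$(\Delta+\lambda)\big(\dot\phi-e^{i\tau\psi}Q^N\phi\big)=-\dot\lambda\phi+O(\tau^{1-N})\quad\text{in }L^\infty.$$
By elliptic regularity, $\dot\phi=e^{i\tau\psi}Q^N\phi+O(\tau^{1-N})$ in $C^1$, up to a multiple of $\phi$. That multiple does not affect $D\dot\phi(x_0)$.

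Hence $e^{-i\tau\psi(x_0)}Y(\sigma)$ has the asymptotic expansion $R\phi_l-H_{\phi_l}H_{\phi_k}^{-1}R\phi_k$, with $\kappa=i\tau$. This series is nonzero for some $\omega$, by Proposition 4(c) with constant $\gamma$. So $Y(\sigma)\ne0$ for some real $\sigma$.

A small perturbation in this direction removes the common critical point. It creates no others, because the finitely many critical points of $\phi_k$ move continuously. Repeat finitely many times, and intersect over $k,l$. ∎

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Existence of regular arcs

Let $\mathcal F=\mathbb C[[z-z_0]]$. Add generic linear forms in $z-z_0$ to the given ideal until the quotient has Krull dimension one. Choose a minimal prime $\mathfrak p$ over the enlarged ideal with $\dim\mathcal F/\mathfrak p=1$. The normalization of $\mathcal F/\mathfrak p$ is $\mathbb C[[s]]$, so $\mathfrak p$ is the ideal of series vanishing along an arc $\gamma$. After reparametrization, some coordinate satisfies $z^i-z_0^i=s^q$ on $\gamma$, with $q\ge1$.

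The differentials of the elements of $\mathfrak p$ have rank $n$ along $\gamma$. Indeed, they annihilate $\gamma'$, and the other $n$ coordinates have separable minimal polynomials over $\mathbb C[[z^i-z_0^i]]$.

Let $\mathcal A\subset\mathcal F$ be the algebra generated by the coordinates and the Taylor series of all derivatives of $U$. The ideal $J$ generated by $\mathcal A\cap\mathfrak p$ contains the enlarged ideal, so $\mathfrak p$ is minimal over $J$. Choose $G_1,\dots,G_r\in\mathcal A\cap\mathfrak p$ with independent differentials along $\gamma$ and with $r$ maximal.

Cramer's rule gives $n+1-r$ vector fields $Y$ with coefficients in $\mathcal A$, independent along $\gamma$, that annihilate $G_1,\dots,G_r$. By maximality of $r$, each $Y$ preserves $\mathcal A\cap\mathfrak p$, and hence $J$.

Each $Y$ then preserves $\mathfrak p$, by the following form of Seidenberg's lemma [21]. For $f\in\mathfrak p$, choose $a\notin\mathfrak p$ and $k\ge1$ with $af^k\in J$. Then
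$$0\equiv Y^k(af^k)\equiv k!\,a\,(Yf)^k\pmod{\mathfrak p},$$
so $Yf\in\mathfrak p$.

It follows that $n+1-r\le1$, that is, $r=n$. Add $G_0=z^i-z_0^i-s^q$. Its $z$-differential does not annihilate $\gamma'$, while those of $G_1,\dots,G_n$ do. Hence (3.1) holds. ∎

### B.2 Solutions for an oscillating metric

For functions depending on $\tau\to\infty$, write $f=\mathcal O(\tau^b)$ if
$$|\partial_t^j\partial_x^\alpha f|\le C_{j\alpha}\,\tau^{b+|\alpha|}\quad\text{for all }j,\alpha.$$
Thus each spatial derivative costs a factor $\tau$, and time derivatives cost nothing.

Fix a metric $\bar g$ and an integer $N\ge n+2$. Consider metrics
$$g_\tau=\exp\!\big(2\tau^{-N}\chi\cos\tau\psi\big)\,\bar g+O(\tau^{-\infty})\quad\text{in }C^\infty. \tag{B.1}$$
Using the operators $Q_k$ of $\bar g$, set
$$B=\tau^{-N}\operatorname{Re}\Big(e^{i\tau\psi}\sum_{k\le N}(i\tau)^{-k}Q_k\Big).$$

**Lemma 3.** *Let $u=u_\tau$ be $g_\tau$-solutions, smooth and uniformly bounded on $M\times[0,\infty)$, and let $I\subset(0,\infty)$ be a compact interval. There are functions $\tilde u=\tilde u_\tau$, bounded in $C^\infty(M\times I)$, such that*
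$$u=\tilde u+B\tilde u+\mathcal O(\tau^{n+2-2N})\quad\text{on }M\times I.$$

*Proof.* Put $\mathcal P=\partial_t-\frac12\Delta_{g_\tau}$. We use two estimates.

First, let $w$ be $\bar g$-solutions bounded in $C^\infty$ on some time interval. Then
$$Bw=\mathcal O(\tau^{-N-1}),\qquad\mathcal P(w+Bw)=\mathcal O(\tau^{1-2N}). \tag{B.2}$$
Indeed, the terms linear in the amplitude $\tau^{-N}$ cancel by (3.3), up to a truncation error $\mathcal O(\tau^{1-2N})$. The remaining terms obey the same bound.

Second, $\Delta_{g_\tau}-\Delta_{\bar g}:H^1\to H^{-1}$ has norm $O(\tau^{1-N})$. By the energy estimate, the two heat semigroups differ by $O(\tau^{1-N})$ in $L^2$ operator norm on bounded time intervals.

Choose $0<t_1<t_2<\min I$ and $t_3>\max I$. Let $w_1$ be the $\bar g$-solution with $w_1(0)=u(0)$. Then $f=(u-w_1-Bw_1)(t_1)$ is $O(\tau^{1-N})$ in $L^2$. Let $w_2$ solve the $\bar g$-heat equation with $w_2(t_1)=f$. Duhamel's formula and the two estimates give
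$$u-w_1-Bw_1=w_2+O(\tau^{2-2N})\quad\text{in }L^2(M),\quad t\in[t_1,t_3].$$
On $[t_2,t_3]$ we have $w_2=O(\tau^{1-N})$ in $C^\infty$. Set $\tilde u=w_1+w_2$ and $E=u-\tilde u-B\tilde u$. On this interval, $E=O(\tau^{2-2N})$ in $L^2$ and $\mathcal PE=\mathcal O(\tau^{1-2N})$.

For intervals $I'\Subset I''$, the energy estimates give
$$\|\partial_tE\|_{L^2(M\times I')}\le C\big(\|E\|_{L^2(M\times I'')}+\|\mathcal PE\|_{L^2(M\times I'')}\big),$$
with $C$ independent of $\tau$. Iterating, every $\partial_t^jE$ is $O(\tau^{2-2N})$ in $L^2(M)$, uniformly on $I$.

Finally, apply interior elliptic estimates to the equations
$$\Delta_{g_\tau}\partial_t^jE=2\partial_t^{j+1}E-2\partial_t^j\mathcal PE$$
on coordinate balls of radius $1/\tau$. After rescaling to unit size, the coefficients are bounded in $C^\infty$ and the $L^2$ norms gain a factor $\tau^{n/2}$. Induction on the Sobolev order, for all $j$ at once, gives $E=\mathcal O(\tau^{n/2+2-2N})$. ∎

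### B.3 Proof of Proposition 3

We divide the metrics violating the proposition into countably many classes, and show that each class is nowhere dense.

*Step 1: the classes.* Suppose the conclusion fails for $g$, with $U,\gamma,\Lambda,\omega$, and with $G$ as in (3.1). Write
$$\Omega=\sum_{j,l}\Omega_{jl}\,s^j\kappa^{-l},\qquad x(s)=x_0+\xi s^m+\cdots,\qquad\det\partial_zG[U](\gamma)=\delta s^h+\cdots,$$
with $\xi\ne0$ and $\delta\ne0$.

Each $\Omega_{jl}$ is rational in $\omega$, so we may assume that $\omega\in\mathbb Q^n$ and $\beta:=\omega\cdot\xi\ne0$. Multiplying $G_0$ by a power of $s$, we may assume $h\ge m$. Translating time, we may assume that $U$ is smooth and bounded on $M\times[0,\infty)$. Choose $j_0$, and then the least $l_0$, with $\Omega_{j_0l_0}\ne0$.

Some integer $L$ bounds all of the following:

- $\sup|U|$, $t_0$, $1/t_0$, $j_0$, $|l_0|$, $1/|\beta|$, $1/|\delta|$ and $1/|\Omega_{j_0l_0}|$;
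- the degrees, differential orders and coefficients of $G$ and $\Lambda$;
- the coefficients of $\gamma$ up to order $2h$.

Let $\mathcal C$ be the set of metrics admitting such a violation with a given chart and given $\omega,m,h,L$. There are countably many such sets.

*Step 2: an oscillating sequence.* Suppose $\bar g$ is an interior point of $\overline{\mathcal C}$. For $N$ large, the first term of (B.1) lies in $\overline{\mathcal C}$ for all large integers $\tau$, because it tends to $\bar g$ in $C^{N-1}$. We can therefore choose $g_\tau\in\mathcal C$ satisfying (B.1).

From now on $U,\gamma,G,\Lambda$ and $z_0$ are the objects attached to $g_\tau$. The letter $r$ denotes exponents that depend on $n,m,h,L$ but **not on $N$**. We fix $N$ large compared with all of them and with $L$. By Lemma 3,
$$U=\tilde U+B\tilde U+\mathcal O(\tau^{r-2N}), \tag{B.3}$$
with $\tilde U$ bounded in $C^\infty$.

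For a formal series in $s$ and auxiliary variables $y$, write $\mathcal O(\tau^b)$ if each coefficient of $s^jy^\alpha$ is $O(\tau^{b+j/m})$. Equivalently, every coefficient is $O(\tau^b)$ after the substitution
$$s=\tau^{-1/m}\zeta. \tag{B.4}$$

Let $\gamma^0$ be the truncation of $\gamma$ to degree $2h$. The spatial part of $\gamma^0+s^hy-z_0$ is divisible by $s^m$. Hence substituting $z=\gamma^0+s^hy$ into a function that is $\mathcal O(\tau^b)$ produces a series that is $\mathcal O(\tau^b)$.

*Step 3: a nearby arc with bounded coefficients.* Let $\hat U$ be $\tilde U$ plus the Taylor polynomial of $U-\tilde U$ of degree $L+2h$ at $z_0$. Then $\hat U$ is bounded in $C^\infty$ near $z_0$. The difference $G[U]-G[\hat U]$ is $\mathcal O(\tau^{r-N})$ and vanishes to order $2h+1$ in $z-z_0$. Setting $J=\partial_zG[\hat U](\gamma^0)$, we obtain
$$G[\hat U](\gamma^0)\equiv0\pmod{s^{2h+1}},\qquad\det J=\delta s^h+\cdots.$$

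Following the proof of Tougeron's implicit function theorem [16], define, for $V=U$ and $V=\hat U$,
$$\Theta_V(s,y)=s^{-2h}\operatorname{adj}(J)\,G[V](\gamma^0+s^hy).$$
Expanding in $y$ shows that $\Theta_{\hat U}$ is a power series with bounded coefficients, with
$$\Theta_{\hat U}(0,0)=0,\qquad\partial_y\Theta_{\hat U}(0,0)=\delta\,\mathrm{Id}.$$
The difference $\Theta_U-\Theta_{\hat U}$ is a power series divisible by $s$, and it is $\mathcal O(\tau^{r-N})$.

By the formal implicit function theorem, the equations $\Theta_U=0$ and $\Theta_{\hat U}=0$ have unique solutions $y(s)$ and $\hat y(s)$ vanishing at $s=0$. Uniqueness gives $\gamma=\gamma^0+s^hy(s)$.

Each coefficient of a solution is a polynomial in $1/\delta$ and finitely many coefficients of its equation. Hence each coefficient of $\hat y$ is bounded in $\tau$. The same observation, applied after (B.4), gives $y-\hat y=\mathcal O(\tau^{r-N})$.

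The arc $\hat\gamma=\gamma^0+s^h\hat y$ therefore has bounded coefficients, and
$$\hat\gamma-\gamma=\mathcal O(\tau^{r-N}),\qquad\psi(\hat\gamma)=\psi(x_0)+\beta s^m+\cdots. \tag{B.5}$$

*Step 4: isolating the oscillation.* The series $\Lambda[U](\gamma^0+s^hy)$ is $\mathcal O(1)$. By hypothesis, it vanishes together with its $y$-gradient at $y=y(s)$. Taylor's formula gives
$$\Lambda[U](\hat\gamma)=\mathcal O(\tau^{r-2N}).$$
Inserting (B.3) and expanding $\Lambda$ at $\tilde U$, we find
$$\Lambda[\tilde U](\hat\gamma)+\frac{\tau^{-N}}2\sum_\pm e^{\pm i\tau\psi(\hat\gamma)}\,\tilde\Omega(s,\pm i\tau)=\mathcal O(\tau^{r-2N}). \tag{B.6}$$
Here
$$\tilde\Omega(s,\kappa)=\sum_{j\ge0}\ \sum_{l=-L}^N\tilde\Omega_{jl}\,s^j\kappa^{-l}$$
is (3.4) computed from $\bar g,\tilde U,\hat\gamma$, with $Q$ truncated at order $N$. Each $\tilde\Omega_{jl}$ is bounded in $\tau$.

For $j,l\le L$ the truncation plays no role, since $N\ge2L$. In this range $\Omega_{jl}$ and $\tilde\Omega_{jl}$ are values of the same smooth function. Its arguments are the coefficients of $\Lambda$, the coefficients of the arc up to order $L$, and derivatives of order at most $r$ of the metric and of the pair at $z_0$. By (B.1), (B.3) and (B.5),
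$$\tilde\Omega_{jl}=\Omega_{jl}+O(\tau^{r-N})\qquad(j,l\le L).$$

Write $\tilde\Omega(\tau^{-1/m}\zeta,\pm i\tau)=\sum_ja_j^\pm\zeta^j$. By minimality of $l_0$, the term $l=l_0$ dominates in $a_{j_0}^\pm$. Therefore, for some $c>0$,
$$|a_{j_0}^\pm|\ge c\,\tau^{-2L},\qquad|a_j^\pm|\le C_j\,\tau^{L-j/m}\quad\text{for all }j. \tag{B.7}$$

*Step 5: passage to the limit.* Let $\eta=\max\{|a_j^\pm|:j\le3Lm\}$, so that $\eta\ge c\tau^{-2L}$. By (B.7), $a_j^\pm/\eta\to0$ for $j>3Lm$. Along a subsequence, we thus have coefficientwise convergence
$$\eta^{-1}e^{\pm i\tau\psi(x_0)}\sum_ja_j^\pm\zeta^j\longrightarrow A_\pm(\zeta),$$
where $A_\pm$ are polynomials, not both zero. We may also assume $\beta\to\beta_*\ne0$. By (B.5),
$$\tau\big(\psi(\hat\gamma)-\psi(x_0)\big)\longrightarrow\beta_*\zeta^m.$$

Substitute (B.4) into (B.6) and divide by $\frac12\tau^{-N}\eta$. The right side tends to zero, since $N>r+2L$. The series $\Lambda[\tilde U](\hat\gamma)$ has bounded coefficients in $s$. It therefore contributes $O(\tau^{N+2L-j/m})$ to the coefficient of $\zeta^j$, which tends to zero for $j>m(N+2L)$.

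It follows that
$$A_+(\zeta)\,e^{i\beta_*\zeta^m}+A_-(\zeta)\,e^{-i\beta_*\zeta^m}$$
is a polynomial. This is impossible, because $1$, $e^{i\beta_*\zeta^m}$ and $e^{-i\beta_*\zeta^m}$ are linearly independent over $\mathbb C[\zeta]$. Hence every class $\mathcal C$ is nowhere dense. ∎
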